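# LEARNING SYMMETRIC MESSAGE-PASSING STRUCTURE UNDER BOUNDED DISTORTION: THE EXACT DEPTH EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many graph neural networks (GNNs) learn their message-passing structure and use a different one in every layer. We determine how much of this freedom survives depth. We consider $K$-layer networks of any width with a bounded product of Lipschitz constants. Their propagation operators $\Omega$ are symmetric and positive definite, with $-\log\Omega$ between the graph Laplacian $L$ and $\kappa L$. A monotonicity formula shows that, on every graph, the output energy above frequency $\lambda$ is $O((\lambda K)^{-\theta})$, where

$$\theta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

If $L$ has $r$ eigenvalues below $\lambda$, then $m$ random labels suffice for excess risk $O(\sqrt{r/m}+(\lambda K)^{-\theta/2})$ under a bounded Lipschitz loss, whatever the number of edges. The exponent is exact: for every $\kappa>1$ and all small $\lambda$, there are weighted graphs, with $r$ large but independent of $m$, on which no learner improves the second term. For symmetric edge masks with small steps, we determine the exponent within a factor of two and show that this term vanishes exactly when $\kappa=o(\log^2(\lambda K))$. For directed masks the worst-case risk does not decay with depth, even when the layers are doubly stochastic and $\kappa$ is close to one.

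## 1 INTRODUCTION

Edge masks, attention and rewiring let a GNN choose how information moves in each layer. The number of these choices grows with the graph, while the number of labels usually does not. Message passing also smooths representations, so later layers may erase what earlier choices have encoded. This paper studies the competition between the two effects: *How much capacity does a learned message-passing structure retain after many layers, and which property of the structure decides this?*

Anonymous (2026) measures structure by the number of effective aggregation relations and regularizes learnable edge weights. The resulting bounds cover at most two layers and grow with the number of edges. That work also explains structural overfitting through Dirichlet energy, and its argument for attention requires a symmetric operator that commutes with the Laplacian. Learned operators rarely commute with it, and a single such layer can increase the energy. Oversmoothing theorems do allow changing operators (Wu et al., 2023), but their rates are limited by the mixing time of the whole graph. They say little when the graph has weakly connected communities.

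We measure a symmetric learned structure by its *distortion* $\kappa$, the relative condition number between its generators and the input Laplacian. For Lipschitz networks with positive definite layers, we prove that a regularized Dirichlet energy is monotone once its scale is allowed to shrink with depth. This gives a smoothing theorem and a risk bound with the explicit exponent $\theta$. Neither involves the number of edges, the width or the spectral gap. A self-similar construction, realized on finite weighted graphs, gives a matching minimax lower bound for every $\kappa>1$.

We then ask which restrictions control this capacity in the worst case over graphs. Allowing only symmetric masks on existing edges improves the exponent by at most a factor of two. Sharing one heat-kernel layer across depth restores the exponent $1$ for every $\kappa$. Allowing directed masks removes the decay entirely. Masks of all three kinds leave the edge set unchanged, so an edge count cannot distinguish these behaviors.

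## 2 PRELIMINARIES

**Notation.** A *Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and zero row sums. The input is a weighted graph on $V=[n]$ with Laplacian $L$. We write $\Pi_{<\lambda}$ and $\Pi_{\ge\lambda}$ for its spectral projections, and $\preceq$ for the semidefinite order. For $H\in\mathbb R^{n\times d}$ with rows $h_v$, set

$$\|H\|_n^2=\frac1n\sum_v\|h_v\|^2,\qquad E(H)=\frac1n\operatorname{tr}(H^\top LH)=\frac1{2n}\sum_{v\ne u}|L_{vu}|\,\|h_v-h_u\|^2 .$$

The labels $y_v$ are fixed. The labeled set $\mathcal S$ is a uniformly random subset of size $m\le n/2$. The loss $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,1]$. The risks $\hat\epsilon(f)$ and $\epsilon(f)$ are the averages of $\ell(f_v,y_v)$ over $\mathcal S$ and over $V\setminus\mathcal S$.

**Graph Neural Networks.** We consider

$$H^{(k)}=\phi_k\big(\Omega^{(k)}H^{(k-1)}\big),\qquad H^{(0)}=X,\qquad f=H^{(K)}\in\mathbb R^n. \tag{1}$$

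The map $\phi_k$ acts on each row, is $R_k$-Lipschitz, and satisfies $\phi_k(0)=0$. Throughout, $\prod_kR_k\le R$ and $\|X\|_n\le B$. The widths are arbitrary. The update $\sigma(\Omega HW)$ with a $1$-Lipschitz activation has $R_k=\|W\|_2$.

**Generalization and Smoothing Theory.** Risk bounds for GNNs usually fix the propagation operator (Esser et al., 2021; Ju et al., 2023; Chen et al., 2026). For a fixed operator, Oono & Suzuki (2020) and Cai & Wang (2020) prove exponential smoothing at a rate set by the spectral gap. The latter observe that ReLU does not increase Dirichlet energy, an idea we reuse. Wu et al. (2023) obtain graph-dependent exponential rates for attention. Ed-dib & Aboussalah (2026) note that two-sided rates would need further control of the layer-dependent operators.

The closest analytic work concerns $u'=-A(t)u$ with coefficients that are only measurable in time. Perturbation arguments give some gain in regularity, with a small and unspecified exponent (Disser et al., 2017; Auscher et al., 2019). Counterexamples show that the gain cannot be uniform in the ellipticity ratio (Mooney, 2021; Bechtel et al., 2024). For linear networks, some positive exponent is therefore to be expected. Piccinini & Spagnolo (1972) found sharp exponents for a different problem, planar elliptic equations. To our knowledge, the value of $\theta$, its validity for nonlinear networks, and the statistical lower bounds are new.

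## 3 STRUCTURAL DISTORTION AND GNN GENERALIZATION

This section defines distortion, bounds its effect on the risk, and shows that the bound is attained. Proofs are in Appendices A and B.

### 3.1 Structural Distortion

**Definition 1.** *A symmetric positive definite matrix $\Omega$ has distortion at most $\kappa\ge1$ relative to $L$ if*

$$L\preceq-\log\Omega\preceq\kappa L .$$

*The class $\mathcal F_\kappa$ consists of all outputs of Eq. (1) in which every $\Omega^{(k)}$ has distortion at most $\kappa$.*

The class contains every such sequence of operators. They may therefore depend in any way on the features, the hidden states and the training labels. We use the constants

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta=1-q^2=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad \beta=\frac{(1+\sqrt\kappa)^2}{2}.$$

### 3.2 How Distortion Enters the Risk

In place of the Dirichlet energy we track its Moreau envelope at scale $\tau>0$, which is a quadratic form of Peetre's K-functional:

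$$J_\tau(H)=\min_Z\big\{\|H-Z\|_n^2+\tau E(Z)\big\}.$$

**Theorem 1 (Monotonicity).** *If $\Omega$ has distortion at most $\kappa$, then for all $H$ and $\tau>0$,*

$$\frac{J_\tau(\Omega H)}{\tau^\theta}\le\frac{J_{\tau+\beta}(H)}{(\tau+\beta)^\theta}. \tag{2}$$

*Consequently, every $f\in\mathcal F_\kappa$ satisfies, for all $\tau,\lambda>0$,*

$$J_\tau(f)\le\frac{R^2B^2}{(1+\beta K/\tau)^{\theta}},\qquad \|\Pi_{\ge\lambda}f\|_n^2\le\frac{2R^2B^2}{(1+\beta\lambda K)^{\theta}}. \tag{3}$$

No commutation is assumed. Taking $\tau=1/\|L\|_2$ gives $E(f)\le2\|L\|_2R^2B^2(1+\beta\|L\|_2K)^{-\theta}$.

By Eq. (3), the whole class lies near one fixed subspace. This yields a risk bound.

**Theorem 2.** *Suppose $L$ has at most $r$ eigenvalues below $\lambda>0$. For $0<\delta<1$, with probability at least $1-\delta$, all $f\in\mathcal F_\kappa$ satisfy*

$$\big|\epsilon(f)-\hat\epsilon(\Pi_{<\lambda}f)\big|\le\Delta:=\frac{2RB}{(1+\beta\lambda K)^{\theta/2}}+4RB\sqrt{\frac rm}+\sqrt{\frac{2\log(2/\delta)}m}. \tag{4}$$

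*On the same event, a minimizer $\hat g$ of $\hat\epsilon$ over $\mathcal G=\{g=\Pi_{<\lambda}g:\|g\|_n\le RB\}$ satisfies $\epsilon(\hat g)\le\inf_{f\in\mathcal F_\kappa}\epsilon(f)+2\Delta$.*

Eq. (4) bounds the test risk of the network itself by the training risk of its filtered output. Proposition 1 below shows that the filter cannot be omitted. The estimator $\hat g$ is a norm-constrained form of Laplacian eigenvector regression (Belkin & Niyogi, 2004).

### 3.3 Structural Overfitting: The Exponent Is Exact

The first term of Eq. (4) does not shrink as labels are added. We now show that every learner incurs it on some graphs.

Take $R=B=1$ and $\ell(a,y)=\min\{1,|a-y|\}$. For a class $\mathcal F$ of $K$-layer networks, define the *irreducible risk*

$$\mathfrak M_\lambda(\mathcal F)=\sup_r\ \limsup_{m\to\infty}\ \sup_{L,X}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\,\epsilon(\hat f).$$

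Here $L$ ranges over weighted graphs with $n\ge2m$ nodes and at most $r$ eigenvalues below $\lambda$, and $\|X\|_n\le1$. The labels are noiseless, $y=f$. The learner $\hat f$ sees $L$, $X$ and the labels on $\mathcal S$.

**Theorem 3.** *For every $\kappa>1$ there are $\lambda_\kappa,c_\kappa>0$ such that, whenever $\lambda\le\lambda_\kappa$ and $\lambda K\ge2$,*

$$c_\kappa(1+\beta\lambda K)^{-\theta/2}\ \le\ \mathfrak M_\lambda(\mathcal F_\kappa)\ \le\ 4(1+\beta\lambda K)^{-\theta/2}. \tag{5}$$

*For $\kappa\ge2$, the constant $c_\kappa$ is absolute. The lower bound already holds for linear networks of width one with layers $e^{-L_k}$, where the $L_k$ are Laplacians and $L\preceq L_k\preceq\kappa L$. It also holds for the layers $I-L_k$. The networks constructed satisfy $\|\Pi_{\ge\lambda}f\|_n\ge c_\kappa(1+\beta\lambda K)^{-\theta/2}$, so Eq. (3) is sharp as well.*

The extremal network first stores its signal at a very low frequency, where diffusion is slow. Its noncommuting layers then move the signal through all intermediate frequencies, and the last layers write an arbitrary pattern with it. The exponent $\theta$ measures the smallest possible loss in this transfer.

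In the construction, $r$ depends on $K$, $\lambda$ and $\kappa$ and may be very large. The features are bounded in mean square.

### 3.4 Architectural Instantiations

Suppose layer $k$ learns a graph whose Laplacian satisfies $L\preceq L_k\preceq\kappa L$.

**Diffusion layers.** The heat-kernel layer $e^{-L_k}$ has distortion at most $\kappa$. The PageRank layer $(I+L_k)^{-1}$ has distortion at most $\kappa$ relative to the Laplacian $\log(I+L)=\int_0^\infty(I-e^{-tL})e^{-t}\,dt/t$. This follows from operator monotonicity of the logarithm and $\log(1+\kappa x)\le\kappa\log(1+x)$.

**One-hop layers.** If $\|L_k\|_2\le s<1$, the residual layer $I-L_k$ has distortion at most $\kappa/(1-s)$, because $x\le-\log(1-x)\le x/(1-s)$ on $[0,s]$. The upper and lower exponents for these layers thus agree as $s\to0$.

**Sparse and dense layers.** For fixed $\kappa>1$, one can choose $L_k$ with $O(n)$ edges (Batson et al., 2012). If the input graph is connected, one can also add all missing edges with a small weight. The same bounds apply to both choices.

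## 4 CONTROLLING LEARNED STRUCTURE

The lower bound in Theorem 3 uses rewiring. We now restrict the network to reweighting existing edges.

### 4.1 From Rewiring to Edge Masks

A *mask of range $\kappa$* multiplies each off-diagonal entry of $L$ by a factor in $[1,\kappa]$ and resets the diagonal so that rows sum to zero. Call the result $L_k$. Masks with values in $[1/\kappa,1]$ are the same model after rescaling $L$.

Let $\mathcal F^{\rm sym}_\kappa$ be the class with layers $e^{-L_k}$ and symmetric masks. It is contained in $\mathcal F_\kappa$, so the upper bound in Eq. (5) applies.

**Theorem 4.** *Let $\kappa>1$ and $T\ge2$. For all sufficiently large $K$ and $\lambda=T/K$,*

$$\mathfrak M_\lambda(\mathcal F^{\rm sym}_\kappa)\ge c_\kappa(1+\beta T)^{-\theta(2-\theta)/2},$$

*where $c_\kappa>0$ is absolute for $\kappa\ge2$. The same lower bound holds for the layers $I-L_k$.*

The exponent for symmetric masks therefore lies between $\theta$ and $\theta(2-\theta)$. This is enough to locate the range at which learned structure overcomes depth.

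**Corollary 1.** *Let $T=\lambda K\to\infty$ and $\kappa=\kappa(T)\ge2$, with $K$ sufficiently large in terms of $T$ and $\kappa$. Each of $\mathfrak M_\lambda(\mathcal F_\kappa)$ and $\mathfrak M_\lambda(\mathcal F_\kappa^{\rm sym})$ tends to zero if and only if $\kappa=o(\log^2T)$.*

### 4.2 Directed Masks

Let $\mathcal F_\kappa^{\rm dir}$ allow nonsymmetric masks of range $\kappa$, provided that the columns of $L_k$ also sum to zero. The layers $e^{-L_k}$ remain doubly stochastic and have spectral norm one.

**Theorem 5.** *For every $\kappa>1$ there are $\lambda_\kappa,c_\kappa>0$ such that $\mathfrak M_\lambda(\mathcal F_\kappa^{\rm dir})\ge c_\kappa$ whenever $\lambda\le\lambda_\kappa$ and $\lambda K\ge2$. The same holds for the layers $I-L_k$.*

Symmetry therefore cannot be dropped from the upper bounds, however small the range of the masks.

### 4.3 Sharing and Filtering

Sharing the learned structure across layers removes the dependence on $\kappa$.

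**Corollary 2.** *Consider networks whose layers all equal $e^{-L'}$ for a single learned Laplacian $L'\succeq L$. For this class, Eq. (3) and Theorem 2 hold with $\theta=1$ and $\beta=2$. No upper bound on $L'$ is needed.*

Even a shared structure can be adapted to the few labeled nodes. This is why Eq. (4) uses the filtered training risk.

**Proposition 1.** *Use the loss and normalization of Section 3.3. Let $\kappa>1$, $\lambda K\ge2$ and $m\ge1$. There is a labeled graph with two eigenvalues below $\lambda$ such that, for every $\mathcal S$, some $f\in\mathcal F_\kappa$ with identical layers satisfies $\epsilon(f)-\hat\epsilon(f)\ge\frac{\kappa-1}{2(\kappa+1)}$.*

## 5 CONCLUSION

For symmetric learned structure of distortion $\kappa$ and small $\lambda$, the worst-case irreducible risk decays with depth with exponent exactly $\theta/2=2\sqrt\kappa/(1+\sqrt\kappa)^2$. Symmetry, distortion and sharing across layers each change this rate without changing the edge set.

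The upper bounds scale with the product of the Lipschitz constants and require Definition 1. They do not cover general row-softmax attention or the unnormalized mask $M\odot\hat A$ of Anonymous (2026). The exact exponent for symmetric masks remains open, as does the sharp rate when $r$ is fixed and $K$ grows.

## REFERENCES

Anonymous. Understanding graph neural network generalization via message-passing structural complexity. Submission to ICLR 2027, 2026.

P. Auscher, S. Bortz, M. Egert, and O. Saari. On regularity of weak solutions to linear parabolic systems with measurable coefficients. *J. Math. Pures Appl.*, 121, 2019.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

S. Bechtel, C. Mooney, and M. Veraar. Counterexamples to maximal regularity for operators in divergence form. arXiv:2401.05550, 2024.

M. Belkin and P. Niyogi. Semi-supervised learning on Riemannian manifolds. *Machine Learning*, 56, 2004.

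C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.

J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

K. Disser, A. ter Elst, and J. Rehberg. On maximal parabolic regularity for non-autonomous parabolic operators. *J. Differential Equations*, 262, 2017.

T. Drivas, T. Elgindi, G. Iyer, and I.-J. Jeong. Anomalous dissipation in passive scalar transport. *Arch. Ration. Mech. Anal.*, 243, 2022.

A. Ed-dib and A. M. Aboussalah. Aggregation dispersion: An information-geometric diagnostic of oversmoothing in graph neural networks. arXiv:2611.29600, 2026.

P. Esser, L. Chennuru Vankadara, and D. Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS*, 2021.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

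W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

H. Ju, D. Li, A. Sharma, and H. R. Zhang. Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. *AISTATS*, 2023.

G. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

C. Mooney. Singularities of complex-valued solutions to linear parabolic equations. *Int. Math. Res. Not.*, 2021.

K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

L. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 26, 1972.

X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.

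## A PROOFS OF THE UPPER BOUNDS

We repeatedly use the identities

$$\kappa+1=\beta(1+q^2)=\beta(2-\theta),\qquad \kappa-1=2\beta q. \tag{6}$$

### A.1 Proof of Theorem 1

The functional $J_\tau$ is a sum over columns, so it suffices to prove Eq. (2) for a vector $u$. Write $\langle\cdot,\cdot\rangle_n$ for the inner product of $\|\cdot\|_n$, and $E(u,v)=\langle u,Lv\rangle_n$.

The minimizer defining $J_\tau(u)$ is $g=(I+\tau L)^{-1}u$. Put $h=u-g=\tau Lg$. Then

$$J_\tau(u)=\langle u,h\rangle_n=\tau E(u,g),\qquad \partial_\tau J_\tau(u)=E(g),$$

and the gradient of $J_\tau$ at $u$ is $2h$.

Let $A=-\log\Omega$. The matrix $N=A-\frac{\kappa+1}2L$ satisfies $-\beta qL\preceq N\preceq\beta qL$. Hence $|\langle h,Nu\rangle_n|\le\beta q\sqrt{E(h)E(u)}$. By Eq. (6) and the arithmetic–geometric mean inequality,

$$\begin{aligned}2\langle h,Au\rangle_n&\ge\beta\big[(1+q^2)E(h,u)-E(h)-q^2E(u)\big]\\&=\beta E(h-q^2u,\,u-h)\\&=\beta E(\theta u-g,\,g)=\beta\Big[\frac\theta\tau J_\tau(u)-\partial_\tau J_\tau(u)\Big].\end{aligned} \tag{7}$$

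For $0\le t\le1$, set $u_t=e^{-tA}u$ and $\tau_t=\tau+\beta(1-t)$, with corresponding vector $h_t$. Eq. (7) gives

$$\frac d{dt}\frac{J_{\tau_t}(u_t)}{\tau_t^\theta}=\tau_t^{-\theta}\Big[-2\langle h_t,Au_t\rangle_n-\beta\,\partial_\tau J_{\tau_t}(u_t)+\frac{\beta\theta}{\tau_t}J_{\tau_t}(u_t)\Big]\le0 .$$

Comparing $t=0$ with $t=1$ proves Eq. (2).

Next let $\phi$ be an $R'$-Lipschitz row map. Then $\|\phi(H)-\phi(Z)\|_n\le R'\|H-Z\|_n$. Since edge weights are nonnegative, also $E(\phi(Z))\le R'^2E(Z)$. Using $\phi(Z)$ as a competitor in the minimum gives $J_\tau(\phi(H))\le R'^2J_\tau(H)$.

Alternating this inequality with Eq. (2), we obtain

$$J_\tau(f)\le R^2\Big(\frac\tau{\tau+\beta K}\Big)^\theta J_{\tau+\beta K}(X).$$

The choice $Z=0$ shows that the last factor is at most $B^2$.

Finally, $J_\tau$ is the quadratic form of $\tau L(I+\tau L)^{-1}$. For $\tau=1/\lambda$, this matrix dominates $\frac12\Pi_{\ge\lambda}$. This proves Eq. (3). □

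**Proof of Corollary 2.** Apply Theorem 1 to the graph $L'$ with $\kappa=1$. Since $L\preceq L'$, the envelope for $L$ is at most the envelope for $L'$. This gives Eq. (3) for $L$. The proof of Theorem 2 below uses only Eq. (3) and $\|f\|_n\le RB$. □

### A.2 Proof of Theorem 2

Every layer has $\|\Omega^{(k)}\|_2\le1$. Hence $\|f\|_n\le RB$ and $\Pi_{<\lambda}f\in\mathcal G$. By Cauchy–Schwarz, $m\le n/2$ and Eq. (3),

$$|\epsilon(f)-\epsilon(\Pi_{<\lambda}f)|\le\sqrt2\,\|\Pi_{\ge\lambda}f\|_n\le2RB(1+\beta\lambda K)^{-\theta/2}. \tag{8}$$

Let $\bar\epsilon$ be the average loss over $V$, and put $Z_\pm=\sup_{g\in\mathcal G}\pm(\bar\epsilon(g)-\hat\epsilon(g))$.

First suppose that the $m$ nodes are sampled with replacement. In an eigenbasis, $g_v=\langle a,\psi(v)\rangle$ with $\|a\|\le RB$ and $\frac1n\sum_v\|\psi(v)\|^2\le r$. Symmetrization and contraction give $\mathbb EZ_\pm\le2RB\sqrt{r/m}$. The bounded-differences inequality then gives, for $t>0$,

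$$\mathbb Ee^{tZ_\pm}\le\exp\big(2tRB\sqrt{r/m}+t^2/(8m)\big).$$

The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross & Nesme, 2010). The variable $e^{tZ_\pm}$ is convex in the vector of sample counts, so the same estimate holds for $\mathcal S$. Thus, with probability at least $1-\delta$,

$$\max(Z_+,Z_-)\le2RB\sqrt{r/m}+\sqrt{\log(2/\delta)/(2m)}.$$

Since $\epsilon-\hat\epsilon=\frac n{n-m}(\bar\epsilon-\hat\epsilon)$, twice this quantity bounds $|\epsilon-\hat\epsilon|$ on $\mathcal G$. Adding Eq. (8) proves Eq. (4). Finally, for every $f\in\mathcal F_\kappa$,

$$\epsilon(\hat g)\le\hat\epsilon(\hat g)+\Delta\le\hat\epsilon(\Pi_{<\lambda}f)+\Delta\le\epsilon(f)+2\Delta.\qquad\square$$

## B PROOFS OF THE LOWER BOUNDS

We first construct an extremal linear system and then transfer linear systems to graphs. In this appendix, vector norms are Euclidean and $C_\kappa$ depends only on $\kappa$. The symbol $\Psi(A)$ denotes either $e^{-\lambda A}$ or $I-\lambda A$, according to the layer type.

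### B.1 An Extremal Trajectory

As in Mooney (2021), we choose a self-similar solution first and then solve for the coefficients. Our profile comes from the equality case of Eq. (7).

**Lemma 1.** *Let $\kappa>1$, $T\ge1$ and $\tau(t)=1/\theta+\beta(T-t)$. There are a diagonal matrix $\Lambda$ with diagonal entries in $(0,1]$, continuous symmetric matrices $\Lambda\preceq A(t)\preceq\kappa\Lambda$, and a solution of $u'=-A(t)u$ on $[0,T]$ such that*

$$\|\Lambda u(T)\|\ge\max\Big\{\frac14,\ \frac{q^2}{16}(1+\beta T)^{-\theta/2}\|u(0)\|\Big\}, \tag{9}$$

$$\|u''(t)\|+\|A(t)^2u(t)\|\le C_\kappa\,\tau(t)^{(\theta-3)/2}. \tag{10}$$

*Proof.* **The spectral measure.** Define

$$U(x)=(1+x)e^{-\theta x/2},\qquad \chi(x)=\big(q^2(1+x)^2-x^2\big)e^{-\theta x},\qquad F(x)=x^{1-\theta}(1+x)e^{-\theta x}.$$

Differentiation gives $F'(x)=x^{-\theta}\chi(x)$.

Put $\tau_0=\tau(0)$ and $\mu_0=q^2/\tau_0\le1/2$. Let $\nu$ be the measure $\mu^{-\theta}d\mu$ on $[\mu_0,1]$, plus an atom of mass $\mu_0^{1-\theta}/q^2$ at $\mu_0$. We claim that, for $1/\theta\le\tau\le\tau_0$,

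$$\int\chi(\tau\mu)\,d\nu>0,\qquad \int\mu^2\big(U'^2+U''^2\big)(\tau\mu)\,d\nu<C_\kappa\tau^{\theta-3}, \tag{11}$$

$$\int\mu^{-1}U(\tau_0\mu)^2\,d\nu<\frac{13\,\tau_0^\theta}{\theta^2q^4},\qquad \int\mu\,U(\mu/\theta)^2\,d\nu>\frac1{13\,\theta^2}. \tag{12}$$

We verify the four inequalities in order.

1. The density contributes $\tau^{\theta-1}(F(\tau)-F(\tau\mu_0))$. For $x\le q^2$ we have $\chi(x)\ge q^2(1+x)e^{-\theta x}$, so the atom contributes at least $\tau^{\theta-1}F(\tau\mu_0)$. The sum is positive.
2. Substitute $x=\tau\mu$ in the density part and use the exponential decay of $U'$ and $U''$. The atom contributes at most $C_\kappa\mu_0^{3-\theta}$, and $\mu_0\le1/\tau$.
3. The atom contributes at most $4\tau_0^\theta q^{-4}$. The density contributes at most $4\tau_0^\theta\big(\int_{q^2}^1x^{-2}dx+\int_1^\infty xe^{-\theta x}dx\big)\le4\tau_0^\theta(q^{-2}+\theta^{-2})$.
4. The integral is at least $e^{-1}\theta^{-2}\int_{1/2}^1\mu^3d\mu>1/(13\theta^2)$.

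These inequalities are strict, and the integrands are jointly continuous on a compact set. They therefore remain true, uniformly in $\tau$, for a sufficiently fine finitely supported approximation $\sum_i\nu_i\delta_{\mu_i}$ of $\nu$. Fix such an approximation.

**The solution.** Let $\Lambda=\operatorname{diag}(\mu_i)$, and set

$$x_i=\tau(t)\mu_i,\qquad u_i(t)=\sqrt{\nu_i/\mu_i}\;U(x_i),\qquad h_i(t)=\frac{x_i}{1+x_i}u_i(t).$$

We have $U'(x)/U(x)=1-\frac\theta2-\frac x{1+x}$. By Eq. (6),

$$u'=-\tfrac{\kappa+1}2\Lambda u+\beta\Lambda h .$$

Put $p=\Lambda^{1/2}u$ and $z=-\Lambda^{1/2}h/q$. The first inequality in Eq. (11) says that $\|z\|<\|p\|$. Let $M$ be $\|z\|/\|p\|$ times the reflection that exchanges $p/\|p\|$ and $z/\|z\|$. These unit vectors are distinct because $\langle p,z\rangle<0$, so $M$ is continuous in $t$.

The matrix $M$ is symmetric, $\|M\|_2\le1$, and $Mp=z$. Hence

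$$A=\tfrac{\kappa+1}2\Lambda+\beta q\,\Lambda^{1/2}M\Lambda^{1/2}$$

lies between $\Lambda$ and $\kappa\Lambda$ and satisfies $u'=-Au$.

**The estimates.** The two integrals in Eq. (12) equal $\|u(0)\|^2$ and $\|\Lambda u(T)\|^2$. Together with $\tau_0\le(1+\beta T)/\theta$ and $\theta^\theta\ge e^{-1/e}$, they give Eq. (9).

For Eq. (10), note that $\|A^2u\|^2=\|Au'\|^2\le\kappa^2\langle u',\Lambda u'\rangle$. Since $\mu_i\le1$, both this quantity and $\|u''\|^2$ are at most $C_\kappa$ times the second integral in Eq. (11). □

### B.2 From Linear Systems to Graphs

For square matrices $A^+$ and $A^-$ of the same size, write

$$\mathbf A=\begin{pmatrix}A^++\frac12I&-\frac12I\\-\frac12I&A^-+\frac12I\end{pmatrix}.$$

This matrix describes two coupled copies of a system. The next lemma shows that the copies separate when they diffuse at different speeds.

**Lemma 2.** *Let $0\preceq\Lambda\preceq I$ be diagonal, $A^-=\Lambda$ and $A^+=\kappa\Lambda$. Suppose $(u^+,u^-)$ is either*

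- *$e^{-t\mathbf A}(u,u)$ with $\frac1{2\kappa}\le t\le\frac1\kappa$, or*
- *$\Psi(\mathbf A)^{K_1}(u,u)$ with $\lambda\le\frac1{4\kappa}$ and $K_1=\lfloor\frac1{\kappa\lambda}\rfloor$.*

*Then $\|u^+-u^-\|\ge(1-1/\kappa)\|\Lambda u\|/110$.*

*Proof.* The coordinates decouple. Consider a coordinate with eigenvalue $\mu$ and initial value $(a^+,a^-)=(1,1)$. Put $b=\kappa\mu+1\le2\kappa$.

Both components stay nonnegative, so $a^-(t)\ge e^{-bt}$. The difference $d=a^--a^+$ satisfies $d'=-bd+(\kappa-1)\mu a^-$. Therefore $d(t)\ge(\kappa-1)\mu te^{-bt}$.

In the second case, $t=\lambda K_1$ lies in $[\frac1{2\kappa},\frac1\kappa]$. For the steps $I-\lambda\mathbf A$, the corresponding recursions and $\lambda b\le1/2$ give

$$d\ge(\kappa-1)\mu t(1-\lambda b)^{K_1}\ge(\kappa-1)\mu te^{-2bt}.$$

In all cases $bt\le2$, so $d\ge(1-1/\kappa)\mu/(2e^4)$. □

We next realize matrices by Markov operators. Let $\gamma$ be a standard Gaussian measure on a Euclidean space. The map $u\mapsto\tilde u=\langle u,\cdot\rangle$ is an isometry into $L^2(\gamma)$.

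A *generator* is a finite sum $\mathcal L=\sum_ec_e(I-P_e)$, where $c_e\ge0$ and each $P_e$ is a positivity-preserving operator on $L^2(\gamma)$ with $P_e1=P_e^*1=1$. It *represents* a matrix $A$ if $\mathcal L\tilde u=\widetilde{Au}$ for all $u$. For example, if $O$ is orthogonal and $P_Og(z)=g(O^\top z)$, then $I-P_O$ represents $I-O$.

Given a self-adjoint base generator $\mathcal L=\sum_ec_e(I-P_e)$, we distinguish three types of generator $\mathcal L'$:

- **Rewired:** $\mathcal L'$ is self-adjoint and $\mathcal L\preceq\mathcal L'\preceq\kappa\mathcal L$.
- **Directed mask:** $\mathcal L'=\sum_ew_ec_e(I-P_e)$ with all $w_e\in[1,\kappa]$.
- **Symmetric mask:** the same, with every $P_e$ self-adjoint.

**Lemma 3.** *Let $K=K_0+K_1$. Suppose $A_1,\dots,A_{K_0},A^+,A^-$ are represented by generators of one type over a common base. For a unit vector $u_0$, put*

$$u=\Psi(A_{K_0})\cdots\Psi(A_1)u_0,\qquad (u^+,u^-)=\Psi(\mathbf A)^{K_1}(u,u).$$

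*If $\|u^+-u^-\|\ge\rho$ with $0<\rho\le1$, then linear width-one networks with layers of that type have $\mathfrak M_\lambda\ge\rho/8$. The networks used satisfy $\|\Pi_{\ge\lambda}f\|_n\ge\rho/4$.*

*Proof.* **Discretization.** Partition the Gaussian space into $r$ cells of equal measure, using products of dyadic quantile intervals. Compress each generator $\mathcal L'$ to the functions that are constant on cells. This gives the matrix with entries $r\langle1_a,\mathcal L'1_b\rangle$, which has nonpositive off-diagonal entries and zero row and column sums.

Compression preserves self-adjointness and the semidefinite order. For masks, each off-diagonal entry is between $1$ and $\kappa$ times the base entry. Thus the type is preserved. Denote the compressed matrices by $L^\circ,L^\circ_k,L^\circ_\pm$. Let $x$ be the vector of cell averages of $\tilde u_0$, which has mean square at most one.

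Run the recursion of the lemma from $x$ with the compressed matrices, and call the result $(f^+,f^-)$. As the partition is refined, the conditional expectations converge strongly to the identity. The generators are bounded, so their compressions converge strongly, as do exponentials and finite products of them. Hence $f^\pm\to\tilde u^\pm$ in $L^2(\gamma)$.

A standard Gaussian variable $Z$ satisfies $\mathbb E\min\{1,|Z|\}>0.6$. We can therefore fix $r$, independently of $m$, so that

$$\frac1r\sum_a\min\{1,|f^+_a-f^-_a|\}\ge\rho/2. \tag{13}$$

**The graph.** Let $N=2m$ and $V=[r]\times[N]\times\{\pm1\}$, viewed as $2N$ copies of $[r]$. Put

$$C=I-\frac{\mathbf 1\mathbf 1^\top}{2N},\qquad L=\lambda(L^\circ\otimes I+I\otimes C),\qquad X=x\otimes\mathbf 1 .$$

The vectors with mean zero across copies form an invariant subspace of codimension $r$, on which $L\succeq\lambda I$. So $L$ has at most $r$ eigenvalues below $\lambda$.

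For $k\le K_0$, use $L_k=\lambda(L_k^\circ\otimes I+I\otimes C)$. Given $\zeta\in\{\pm1\}^N$, the last $K_1$ layers use $\lambda L^\circ_{s\zeta_j}$ inside copy $(j,s)$ and keep the coupling $\lambda I\otimes C$. All these layers have the required type.

Exactly half of the copies use each sign. The output at node $(a,j,s)$ is therefore $f_a^{s\zeta_j}$. Its component with mean zero across copies has entries $\pm(f^+_a-f^-_a)/2$. By Eq. (13), $\|\Pi_{\ge\lambda}f\|_n\ge\rho/4$.

**The risk.** Draw $\zeta$ uniformly. At least half of the indices $j$ have no labeled node. For each of them, $\zeta_j$ is uniform given the learner's data. The loss is a metric, so the conditional expected loss at $(a,j,s)$ is at least $\frac12\min\{1,|f_a^+-f_a^-|\}$. By Eq. (13), the expected test risk is at least $\rho/8$. Some fixed $\zeta$ does at least as badly as this average. □

The diagonal entries of a compressed generator are at most the sum of its coefficients. In each application below, $\lambda$ is small enough that the one-hop layers have nonnegative entries.

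### B.3 Proof of Theorem 3

The upper bound follows from Theorem 2 with $\delta=1/m$, since $\inf_f\epsilon(f)=0$ for noiseless labels.

**Time discretization.** Let $K_1=\lfloor1/(\kappa\lambda)\rfloor$ and $K_0=K-K_1$. Apply Lemma 1 with $T=\lambda K_0\ge1$, and put $A_k=A((k-1)\lambda)$.

For $\lambda\le1/(4\kappa)$, each $\Psi(A_k)$ is a contraction. Taylor's formula and Eq. (10) give

$$\|\Psi(A_k)u((k-1)\lambda)-u(k\lambda)\|\le C_\kappa\lambda^2\tau(k\lambda)^{(\theta-3)/2}.$$

Since $\theta<1$, these errors sum to at most $C_\kappa\lambda$, uniformly in $T$. Choose $\lambda_\kappa$ so that the sum is at most $1/8$. By Eq. (9), this is at most half of $\|\Lambda u(T)\|$.

Now normalize $u_0=u(0)/\|u(0)\|$, and take $A^-=\Lambda$ and $A^+=\kappa\Lambda$. Lemma 2 gives

$$\|u^+-u^-\|\ge\frac{(1-1/\kappa)\,q^2}{3520}\,(1+\beta\lambda K)^{-\theta/2}. \tag{14}$$

**Representation.** For a symmetric matrix $0\preceq Q\preceq I$, the Mehler operator is

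$$\Gamma(Q)g(z)=\mathbb E\,g\big(Qz+(I-Q^2)^{1/2}Z\big),\qquad Z\sim\gamma .$$

It is self-adjoint, preserves positivity and fixes constants. On the $j$-th Hermite chaos, identified with symmetric $j$-tensors, it acts as $Q^{\otimes j}$ (Janson, 1997, Chapter 4). Thus, for $0\preceq A\preceq\kappa I$, the generator

$$\mathcal L[A]=\kappa\big(I-\Gamma(I-A/\kappa)\big)$$

represents $A$.

Tensor powers preserve the order of positive semidefinite matrices. Hence $\Lambda\preceq A\preceq\kappa\Lambda$ implies $\mathcal L[\Lambda]\preceq\mathcal L[A]\preceq\mathcal L[\kappa\Lambda]$.

For $0\le t\le1$, the operator $\mathcal L[t\kappa\Lambda]$ is diagonal in the Hermite basis, with eigenvalues $\kappa\big(1-\prod_{l\le j}(1-t\mu_{i_l})\big)$. Each eigenvalue is concave in $t$ and vanishes at $t=0$. Therefore $\mathcal L[\kappa\Lambda]\preceq\kappa\mathcal L[\Lambda]$.

All the generators are thus of rewired type over $\mathcal L[\Lambda]$. Lemma 3 and Eq. (14) complete the proof. □

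### B.4 Proof of Theorem 4 and Corollary 1

We simulate rewiring by masks, using an algebraic version of the laminates of homogenization theory (Milton, 2002). Put

$$\varrho=\frac{\kappa-1}{\kappa+1},\qquad \bar\kappa=\frac1{1-\varrho^2}=\frac{(\kappa+1)^2}{4\kappa}.$$

The constants belonging to $\bar\kappa$ are $\bar q=q^2$, $\bar\theta=1-q^4=\theta(2-\theta)$ and $\bar\beta\le\beta$.

**The system to be simulated.** Apply Lemma 1 with $\bar\kappa$ for time $T-1/\bar\kappa$, followed by Lemma 2 with $\bar\kappa$ for time $1/\bar\kappa$. Replace $A(t)$ by a sufficiently fine step function. From a unit initial vector, the resulting continuous-time system reaches

$$\|u^+-u^-\|>c_\kappa'(1+\beta T)^{-\bar\theta/2}, \tag{15}$$

where $c'_\kappa\in(0,1]$ is absolute for $\kappa\ge2$.

This system uses finitely many matrices $A_1,\dots,A_p\in\mathbb R^{D\times D}$, including $\Lambda$ and $\bar\kappa\Lambda$. Each can be written as

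$$A_j=\bar\kappa\,\Lambda^{1/2}(I-\varrho^2Q_j)\Lambda^{1/2},\qquad 0\preceq Q_j\preceq I .$$

**The masks.** Introduce auxiliary variables $z_1,\dots,z_p\in\mathbb R^D$ and a large parameter $b$. For $\sigma\in\{\pm1\}^p$, define

$$a_\sigma(u,z)=\Big\|\Lambda^{1/2}u+b\sum_i\sigma_iQ_i^{1/2}z_i\Big\|^2+\Big\|b\sum_i\sigma_i(I-Q_i)^{1/2}z_i\Big\|^2 .$$

For uniform $\sigma$, let $A_j^b$ be the matrix of the quadratic form

$$\bar\kappa\,\mathbb E_\sigma\big[(1+\varrho\sigma_j)a_\sigma\big]=\bar\kappa\Big(\|\Lambda^{1/2}u\|^2+b^2\sum_i\|z_i\|^2+2\varrho b\,\langle Q_j^{1/2}\Lambda^{1/2}u,z_j\rangle\Big). \tag{16}$$

The matrix of each $a_\sigma$ is a finite sum of terms $\xi\xi^\top=\frac12\|\xi\|^2(I-O_\xi)$, where $O_\xi$ is the reflection along $\xi$. Each such term is represented by the self-adjoint generator $\frac12\|\xi\|^2(I-P_{O_\xi})$.

Take as base the generator obtained in this way from $\bar\kappa(1-\varrho)\mathbb E_\sigma a_\sigma$. Since $(1+\varrho\sigma_j)/(1-\varrho)\in\{1,\kappa\}$, every $A_j^b$ is represented by a symmetric mask of this base.

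**The limit.** Minimizing Eq. (16) over $z$ gives $\langle u,A_ju\rangle$. The block inversion formula therefore yields

$$(I+A_j^b)^{-1}\to(I+A_j)^{-1}\oplus0\qquad(b\to\infty).$$

For $t>0$, the function $x\mapsto e^{-t(1/x-1)}$ extends continuously to $[0,1]$ with value $0$ at $0$. Applying it gives $e^{-tA_j^b}\to e^{-tA_j}\oplus0$. The same argument applies to the two-copy matrix $\mathbf A$, because its coupling does not depend on $b$ and does not mix $u$ with $z$.

For a large fixed $b$, the masked system started at $(u_0,0)$ thus satisfies Eq. (15). Now round the switching times to multiples of $\lambda=T/K$. As $K\to\infty$, the products of the steps $\Psi$ converge to the continuous evolution. So Eq. (15) holds for the discrete system for all large $K$, and Lemma 3 proves Theorem 4. □

**Proof of Corollary 1.** We have $\kappa^{-1/2}\le\theta\le4\kappa^{-1/2}$ and $2\le\beta\le2\kappa$. Hence $\theta\log(1+\beta T)=\theta\log T+O(1)$, which diverges exactly when $\kappa=o(\log^2T)$. In that case the upper bound in Eq. (5) tends to zero for both classes. Otherwise it stays bounded along a subsequence, on which Theorem 4 bounds both risks below by a positive constant. □

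### B.5 Proof of Theorem 5

We use a cascade with summable losses, in the spirit of anomalous dissipation (Drivas et al., 2022).

**The base generator.** Put $w=\min\{1,\kappa-1\}$, $\alpha=w/260$, $\alpha_j=2^{-j}\alpha$ and $p_j=2^{-j}$. Work in $\mathbb R^{K+1}$ with basis $e_0,\dots,e_K$. For $0\le j<K$, let $\Sigma_j$ be the projection onto $\operatorname{span}(e_j,e_{j+1})$, and set

$$S_j=e_je_{j+1}^\top-e_{j+1}e_j^\top,\qquad O_j=e^{\alpha_jS_j}.$$

The self-adjoint generator $\mathcal L=\sum_jp_j\big[(I-P_{O_j})+(I-P_{O_j^{-1}})\big]$ represents the diagonal matrix

$$\Lambda=\sum_j2p_j(1-\cos\alpha_j)\Sigma_j\preceq I .$$

It satisfies $\Lambda_{00}\ge\alpha^2/2$ and $\|\Lambda\Sigma_j\|_2\le9p_j\alpha_j^2$.

**One stage.** In stage $j$, multiply the coefficient of $I-P_{O_j}$ by $1+w_j$, where $w_j\in[w/2,w]$. This directed mask represents

$$A=\Lambda+w_jp_j(1-\cos\alpha_j)\Sigma_j-\omega_jS_j,\qquad \omega_j=w_jp_j\sin\alpha_j\ge wp_j\alpha_j/4 .$$

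Choose $w_j$ so that $\pi/(2\lambda\omega_j)$ is an integer, and let the stage have that many layers. This is possible because the quantity ranges over an interval $[x,2x]$ with $x\ge1$. Over the stage, the ideal steps $e^{\lambda\omega_jS_j}$ carry $e_{j+1}$ to $e_j$.

For small $\lambda$, the actual step $\Psi(A)$ is a convex combination of orthogonal matrices, so it is a contraction. For a unit vector $v$ in the range of $\Sigma_j$,

$$\|(A+\omega_jS_j)v\|\le10p_j\alpha_j^2\le40\,\omega_j\alpha_j/w .$$

Duhamel's formula for heat-kernel steps, or Taylor's formula and $\lambda\omega_j\le\alpha_j$ for one-hop steps, gives

$$\|\Psi(A)v-e^{\lambda\omega_jS_j}v\|\le41\,\lambda\omega_j\alpha_j/w .$$

The total error of stage $j$ is therefore at most $65\alpha_j/w$.

**The cascade.** Run the stages in the order $K-1,\dots,0$. Together they have at least $K$ layers. Keep the last $K_0=K-\lfloor1/(\kappa\lambda)\rfloor$ of them, and start from the ideal unit vector at that time.

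The final state $u$ is within $130\alpha/w=1/2$ of $e_0$, so $\|\Lambda u\|\ge\alpha^2/4$. Apply Lemma 2 with the generators $\mathcal L$ and $\kappa\mathcal L$, and then Lemma 3. This proves the theorem with $c_\kappa=(1-1/\kappa)\alpha^2/3520$. □

### B.6 Proof of Proposition 1

Split $V$ into two equal halves. Let $X=\pm1$ indicate the half, and let all labels be $0$. Let $P_2$ project onto the vectors that are constant on each half, and $P_1$ onto the constant vectors. For $0<a<\lambda$, the Laplacian

$$L=\lambda(I-P_2)+a(I-P_1)$$

has exactly two eigenvalues below $\lambda$.

Put $\omega=(\kappa-1)\lambda/2$. Let $L_{\mathcal S}$ be the Laplacian with quadratic form $\frac\omega n\sum_{v\in\mathcal S}\sum_{u\in V}(g_v-g_u)^2$. This form equals

$$\omega\sum_{v\in\mathcal S}(g-P_1g)_v^2+\frac{\omega m}n\|g-P_1g\|^2\ \le\ 2\omega\|g-P_2g\|^2+\frac{3\omega m}n\|g-P_1g\|^2 .$$

Hence $L_{\mathcal S}\preceq(\kappa-1)L$ for large $n$. Set $g(t)=e^{-t(L+L_{\mathcal S})}X$. Then $f=g(K)$ belongs to $\mathcal F_\kappa$ and has identical layers.

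All entries of $g(t)$ lie in $[-1,1]$. The mean on each half changes at rate $O(a+\omega m/n)$. Taking $a$ small and then $n$ large, we obtain, uniformly in $\mathcal S$, $v$ and $t\le K$,

$$g_v'=-\lambda(g_v-X_v)-\omega\,\mathbf 1\{v\in\mathcal S\}\,g_v+o(1).$$

Thus $|f_v|\to1$ for $v\notin\mathcal S$, while for $v\in\mathcal S$,

$$|f_v|\to1-\frac{\kappa-1}{\kappa+1}\big(1-e^{-(\lambda+\omega)K}\big).$$

Since $\lambda K\ge2$, the gap eventually exceeds $\frac{\kappa-1}{2(\kappa+1)}$. □
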